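\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,square]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}

\numberwithin{thm}{section}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dtv}[2]{d_{TV}(\mathcal{L}(#1),\mathcal{L}(#2))}

\title{A failure rate bound in compound geometric approximation: a counterexample, and a short proof of a corrected version}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent{\bf Abstract}
A theorem of Daly bounds the total variation distance between a nonnegative integer random variable $W$, whose failure rate is bounded below, and a compound geometric sum $Y$ with the same mass at zero. The bound is an explicit factor times $\EE Y-\EE W$, and the summands of $Y$ need only have a large enough mean. We show that the theorem is false in this generality. We then prove the same bound, with the same factor, under a condition on the truncated means of the summands. This condition is equivalent to the original one when the summands are new better than used in expectation. The proof is short and self-contained, and does not use Stein's method. Under the original hypotheses alone, we prove the bound with the larger factor $2-\PP(W=0)$.

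\section{Introduction and main result}\label{sec:intro}

Let $0<p<1$, and write $N\sim\mbox{Geom}(p)$ if $\PP(N=k)=p(1-p)^k$ for $k\in\mathbb{Z}^+=\{0,1,\ldots\}$. Given i.i.d.\ positive integer random variables $X,X_1,X_2,\ldots$, independent of $N$, the sum $Y=\sum_{i=1}^NX_i$ is called compound geometric. Its mean is $\EE Y=(1-p)\EE X/p$. We ask how closely $Y$ approximates a random variable $W$ on $\mathbb{Z}^+$ with $\PP(W=0)=p$, measuring the error by
$$
\dtv{W}{Y}=\frac12\sum_{n\geq0}\left|\PP(W=n)-\PP(Y=n)\right|\,.
$$
Our information on $W$ is a lower bound $\delta>0$ on its failure rate,
$$
r_W(j)=\frac{\PP(W=j)}{\PP(W>j)}\geq\delta\,,\qquad j\in\mathbb{Z}^+\,,
$$
which is understood to hold when $\PP(W>j)=0$. Summing the inequalities $\delta\PP(W>j)\leq\PP(W=j)$ shows that $\EE W\leq\delta^{-1}<\infty$.

Error bounds of this kind have been obtained using Stein's method, by Barbour and Gr\"ubel \cite{bg95} and Pek\"oz \cite{p96} in the geometric case and by Daly \cite{d10} in the compound geometric case. Later work includes \cite{prr13,d19,dl23}. Our subject is the main theorem of Daly \cite{d16}; all our references to that paper are to its arXiv version. Put
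$$
\kappa=\frac{p}{(1-p)\delta}=\frac{r_W(0)}{\delta}\geq1\,,\qquad u=1-\dtv{X}{X+1}\,,
$$
and
\begin{equation}\label{eq:H}
H_p(X)=\min\left\{p+(1-p)\PP(X>1),\;p\left(1+\sqrt{\frac{-2}{u\log(1-p)}}\right)\right\}\,,
\end{equation}
the second entry being infinite if $u=0$. Theorem 1.1 of \cite{d16} asserts that
\begin{equation}\label{eq:claim}
\dtv{W}{Y}\leq H_p(X)\left(\EE Y-\EE W\right)
\end{equation}
whenever $\EE X\geq\kappa$.

This assertion is false, so it cannot be proved as it stands. In Section \ref{sec:counter} we give a counterexample and locate the gap in the original argument, which to our knowledge has not been noted before. Our main result recovers (\ref{eq:claim}) under a stronger condition on $X$. Section \ref{sec:nbue} shows that the two conditions agree for a large class of summands, and discusses the applications in \cite{d16}. The proof occupies Section \ref{sec:proof}. Section \ref{sec:further} gives a weaker bound which is valid under the original hypotheses.

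\begin{thm}\label{thm:main}
Suppose that $W$ takes values in $\mathbb{Z}^+$, that $\PP(W=0)=p\in(0,1)$, and that $r_W(j)\geq\delta>0$ for every $j\in\mathbb{Z}^+$. Let $Y$ be the compound geometric sum above. If
\begin{equation}\label{eq:cond}
\EE\min\{X,j\}\geq\kappa\,\PP(X\leq j)\qquad\mbox{for all }j\geq1\,,
\end{equation}
then
\begin{align*}
\dtv{W}{Y}&\leq\dtv{Y}{Y+1}\left(\EE Y-\EE W\right)\\
&\leq H_p(X)\left(\EE Y-\EE W\right)\,.
\end{align*}
\end{thm}

Letting $j\to\infty$ in (\ref{eq:cond}) returns the condition $\EE X\geq\kappa$. If $\kappa=1$, as may be arranged when $W$ has increasing failure rate, then (\ref{eq:cond}) holds for every $X$.

\subsection{A counterexample to the original statement}\label{sec:counter}

A rare but very large summand can raise $\EE X$ to $\kappa$ while having little effect on $H_p(X)$, or on the law of $Y$ in total variation. To exploit this, fix an integer $n\geq2$ and take $p=1/n$ and $\delta=1/(2n-1)$. Define $W$ by
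$$
\PP(W>j)=\left(1-\frac1n\right)\left(1-\frac1{2n}\right)^j\,,\qquad j\in\mathbb{Z}^+\,.
$$
Then $\PP(W=0)=p$, $r_W(0)=1/(n-1)>\delta$, $r_W(j)=\delta$ for $j\geq1$, and $\EE W=2n-2$. Let
$$
\PP(X=n^2+1)=\frac{1}{n(n-1)}=1-\PP(X=1)\,.
$$
We have $\EE X=(2n-1)/(n-1)=\kappa$, so all the hypotheses of \cite[Theorem 1.1]{d16} hold. Since $\EE Y=2n-1$, the first entry of (\ref{eq:H}) gives
\begin{equation}\label{eq:ce1}
H_p(X)\left(\EE Y-\EE W\right)\leq\frac1n+\frac1{n^2}\,.
\end{equation}
For $j\leq n$, the event $\{Y=j\}$ occurs exactly when $N=j$ and $X_1=\cdots=X_j=1$. Its probability is $n^{-1}(1-n^{-1}-n^{-2})^j$. Hence
\begin{align*}
\PP(Y\leq n)&=\frac{n}{n+1}\left[1-\left(1-\frac1n-\frac1{n^2}\right)^{n+1}\right]\,,\\
\PP(W\leq n)&=1-\left(1-\frac1n\right)\left(1-\frac1{2n}\right)^n\,.
\end{align*}
At $n=10$ these probabilities are $0.6568\ldots$ and $0.4611\ldots$, and so
$$
\dtv{W}{Y}>0.19>0.11\geq H_p(X)\left(\EE Y-\EE W\right)\,.
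$$
This contradicts (\ref{eq:claim}). As $n\to\infty$, the difference of the two probabilities tends to $e^{-1/2}-e^{-1}>0$, while (\ref{eq:ce1}) tends to zero. Multiplying $H_p(X)$ by an absolute constant therefore does not repair the statement.

The gap is in Lemma 4.1 of \cite{d16}, which claims that $\EE X\geq\kappa$ implies
\begin{equation}\label{eq:order}
(1-p)\PP(W+X>j)\geq\PP(W>j)\,,\qquad j\in\mathbb{Z}^+\,,
\end{equation}
for $X$ independent of $W$. Its proof bounds $\sum_{k=j+1-X}^jr_W(k)$ below by $\delta X$. When $X>j+1$, however, this sum includes negative $k$, where $W$ has no mass. In our example with $n=10$ and $j=1$, the left side of (\ref{eq:order}) is $0.811$ and the right side is $0.855$.

\section{Approximation with NBUE summands}\label{sec:nbue}

Call $X$ new better than used in expectation (NBUE) if it has finite mean and $\EE(X-j)^+\leq\PP(X>j)\,\EE X$ for all $j\in\mathbb{Z}^+$. Examples are constants, variables supported on two consecutive integers, and geometric variables on $\{1,2,\ldots\}$. For NBUE $X$,
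$$
\EE\min\{X,j\}=\EE X-\EE(X-j)^+\geq\PP(X\leq j)\,\EE X\,,
$$
so (\ref{eq:cond}) is equivalent to $\EE X\geq\kappa$. Within this class the original statement is therefore correct.

\begin{cor}\label{cor:nbue}
Let $W$ be as in Theorem \ref{thm:main}. If $X$ is NBUE and $\EE X\geq\kappa$, then (\ref{eq:claim}) holds.
\end{cor}

The geometric approximations in \cite{d16} invoke the main theorem with $X=1$, and are not affected by the counterexample. The compound geometric ones (Theorems 3.2 and 3.3 and Corollary 5.1 there) prescribe only a lower bound on $\EE X$. Their appeal to the main theorem is justified once $X$ is chosen to be NBUE, and this is possible for any given finite mean of at least 1.

A convenient choice is to let $X$ be geometric on $\{1,2,\ldots\}$ with mean $\kappa$. Then $\EE Y=\delta^{-1}$, and $\PP(Y=j)=(1-p)(p/\kappa)(1-p/\kappa)^{j-1}$ for $j\geq1$. The mass function of $Y$ is nonincreasing on $\mathbb{Z}^+$, so $\dtv{Y}{Y+1}=\PP(Y=0)=p$. For this $Y$, Theorem \ref{thm:main} gives
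$$
\dtv{W}{Y}\leq p\left(\delta^{-1}-\EE W\right)\,.
$$

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

The argument of \cite{d16}, following \cite{d10}, solves a Stein equation, bounds the increments of the solution, and combines this bound with the ordering (\ref{eq:order}). The increments are controlled using a theorem of Vellaisamy and Chaudhuri \cite{vc96} and an estimate of Pek\"oz, R\"ollin and Ross \cite{prr13}, which in turn rests on an inequality of Mattner and Roos \cite{mr07}.

We keep Daly's idea of using (\ref{eq:order}) to turn a sum of absolute values into a difference of means. One line of algebra with generating functions replaces the Stein equation and its solution. The factor $H_p(X)$ is obtained directly, with the help of the classical coupling of Mineka \cite{m73} (see also \cite{l92}), which we describe in full. None of the results just cited is assumed.

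From here on $q=1-p$, and $X$ is independent of $W$. Since $\dtv{Y}{Y+1}$ and $H_p(X)$ are at least $p$, the bounds are infinite if $\EE X=\infty$. We therefore assume that $\EE X<\infty$. Define
$$
c_j=q\PP(W+X>j)-\PP(W>j)\,,\qquad j\in\mathbb{Z}^+\,,
$$
so that
\begin{equation}\label{eq:sum}
\sum_{j\geq0}c_j=q(\EE W+\EE X)-\EE W=p\left(\EE Y-\EE W\right)\,.
\end{equation}
The first lemma does the work of equations (4.3)--(4.7) of \cite{d16}, where the quantity $\dtv{Y}{Y+1}$ also appears.

\begin{lem}\label{lem:gf}
For any $W$ on $\mathbb{Z}^+$ with finite mean,
$$
p\,\dtv{W}{Y}\leq\dtv{Y}{Y+1}\sum_{j\geq0}|c_j|\,.
$$
\end{lem}
\begin{proof}
Write $g_T(s)=\EE s^T$ for $|s|<1$. Since $(1-s)\sum_j\PP(T>j)s^j=1-g_T(s)$,
$$
(1-s)\sum_{j\geq0}c_js^j=q(1-g_Wg_X)-(1-g_W)=g_W(1-qg_X)-p\,.
$$
Multiplying by $g_Y=p/(1-qg_X)$ turns the right side into $p(g_W-g_Y)$. Comparing coefficients of $s^n$,
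$$
p\left[\PP(W=n)-\PP(Y=n)\right]=\sum_{j=0}^nc_j\left[\PP(Y=n-j)-\PP(Y+1=n-j)\right]\,.
$$
Take absolute values and sum over $n$.
\end{proof}

Next comes the corrected form of \cite[Lemma 4.1]{d16}.

\begin{lem}\label{lem:sign}
Under the hypotheses of Theorem \ref{thm:main}, $c_j\geq0$ for all $j\in\mathbb{Z}^+$.
\end{lem}
\begin{proof}
Let $t_j=\PP(W>j)$. For $0\leq k\leq j$ we have $\PP(W=k)\geq\delta t_k\geq\delta t_j$, and hence $t_{j-x}\geq(1+\delta x)t_j$ for $0\leq x\leq j$. As $t_0=q$,
$$
q\PP(W+x>j)-t_j=
\begin{cases}
qt_{j-x}-t_j\geq(q\delta x-p)\,t_j & \mbox{if }1\leq x\leq j\,,\\
t_0-t_j\geq\delta j\,t_j\geq q\delta j\,t_j & \mbox{if }x>j\,.
\end{cases}
$$
Averaging over $x$ with the law of $X$ gives
$$
c_j\geq\left[q\delta\,\EE\min\{X,j\}-p\,\PP(X\leq j)\right]t_j\,.
$$
The bracket vanishes for $j=0$, and is nonnegative for $j\geq1$ by (\ref{eq:cond}).
\end{proof}

Lemmas \ref{lem:gf} and \ref{lem:sign}, together with (\ref{eq:sum}), prove the first inequality of Theorem \ref{thm:main} and show that $\EE Y\geq\EE W$. The second inequality follows from our last lemma.

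\begin{lem}\label{lem:shift}
We have $\dtv{Y}{Y+1}\leq H_p(X)$.
\end{lem}
\begin{proof}
Conditional on the event $\{N\geq1,X_1=1\}$, the law of $Y$ is $\mathcal{L}(Y+1)$. The distance is therefore at most $1-q\PP(X=1)=p+q\PP(X>1)$, the first entry of (\ref{eq:H}).

For the second entry, assume that $u>0$. Let $m_k=\min\{\PP(X=k),\PP(X=k+1)\}$, so that $\sum_km_k=u$. Take i.i.d.\ pairs $(X_i,X_i')$, independent of $N$, equal to $(k,k+1)$ and to $(k+1,k)$ with probability $m_k/2$ each, and to $(k,k)$ with probability $\PP(X=k)-(m_{k-1}+m_k)/2\geq0$. Both coordinates have the law of $X$. The walk $1+\sum_{i\leq n}(X_i'-X_i)$ takes steps $+1$ and $-1$ with probability $u/2$ each, and otherwise stays still. Let $\tau$ be the first time it hits 0.

Replace $X_i'$ by $X_i$ for $i>\tau$. Since $\tau$ is a stopping time, the new sequence is still i.i.d.\ with the law of $X$. The sums $\sum_{i\leq N}X_i$ and $1+\sum_{i\leq N}X_i'$ now agree when $N\geq\tau$. Hence the distance is at most $1-h$, where $h=\PP(N\geq\tau)=\EE q^\tau$.

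The passage time from 2 to 0 is a sum of two independent copies of $\tau$. Conditioning on the first step thus gives
$$
h=q\left(\frac u2+(1-u)h+\frac u2h^2\right)\,,\qquad\mbox{that is,}\qquad qu(1-h)^2=2ph\,.
$$
Since $0\leq h\leq1$ and $-\log q\leq p/q$, we conclude that
$$
1-h\leq p+q(1-h)\leq p+\sqrt{\frac{2pq}{u}}\leq p\left(1+\sqrt{\frac{-2}{u\log q}}\right)\,.
$$
This proves the lemma, and with it Theorem \ref{thm:main}.
\end{proof}

\begin{remark}
\emph{Condition (\ref{eq:cond}) was used only to show that $c_j\geq0$, which is (\ref{eq:order}). Our proof therefore gives (\ref{eq:claim}) in every case where the conclusion of \cite[Lemma 4.1]{d16} is true.}
\end{remark}

\section{A further result for general summands}\label{sec:further}

We end by showing what can be said without (\ref{eq:cond}). The method is to compare both $W$ and $Y$ with $N$. The estimate (\ref{eq:YN}) below is a case of Theorem 3.1 of Daly and Lef\`evre \cite{dl23}; we derive it from Lemma \ref{lem:gf}.

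\begin{thm}\label{thm:general}
Let $W$ and $Y$ be as in Theorem \ref{thm:main}, but do not assume (\ref{eq:cond}). Then
\begin{equation}\label{eq:gen1}
\dtv{W}{Y}\leq p\left(\EE Y-\EE W\right)+2(1-p)^2(\kappa-1)\,.
\end{equation}
If in addition $\EE X\geq\kappa$, then
\begin{equation}\label{eq:gen2}
\dtv{W}{Y}\leq(2-p)\left(\EE Y-\EE W\right)\,.
\end{equation}
\end{thm}
\begin{proof}
We may again assume that $\EE X<\infty$. Let $T$ be any random variable on $\mathbb{Z}^+$ with finite mean. Apply Lemma \ref{lem:gf} and (\ref{eq:sum}) to $T$, with all summands equal to 1. Since $\dtv{N}{N+1}=p$, this gives
$$
\dtv{T}{N}\leq\sum_{j\geq0}|c_j(T)|\,,\qquad\sum_{j\geq0}c_j(T)=p\left(\EE N-\EE T\right)\,,
$$
where $c_j(T)=\PP(T=j)-p\PP(T\geq j)$.

First take $T=Y$, and write $S_k=X_1+\cdots+X_k$. For fixed $j$, the events $\{S_k=j,N\geq k\}$, $k\geq0$, are disjoint, and each implies that $Y\geq j$. As $\PP(N=k)=p\PP(N\geq k)$,
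$$
\PP(Y=j)=p\sum_{k\geq0}\PP(S_k=j,N\geq k)\leq p\PP(Y\geq j)\,.
$$
Thus $c_j(Y)\leq0$ for all $j$, and
\begin{equation}\label{eq:YN}
\dtv{Y}{N}\leq p\left(\EE Y-\EE N\right)\,.
\end{equation}

Now take $T=W$. Here $c_0(W)=0$, and for $j\geq1$ the failure rate bound gives
$$
c_j(W)=q\PP(W=j)-p\PP(W>j)\geq-q(\kappa-1)\PP(W=j)\,.
$$
The negative parts of the $c_j(W)$ therefore sum to at most $q^2(\kappa-1)$, so that
$$
\dtv{W}{N}\leq p\left(\EE N-\EE W\right)+2q^2(\kappa-1)\,.
$$
Adding (\ref{eq:YN}) proves (\ref{eq:gen1}).

Finally, $\EE W=q+\sum_{j\geq1}\PP(W>j)\leq q+q/\delta$. If $\EE X\geq\kappa$ then $\EE Y\geq1/\delta$, and so $\EE Y-\EE W\geq p/\delta-q=q(\kappa-1)$. The right side of (\ref{eq:gen1}) is then at most $(p+2q)(\EE Y-\EE W)$, which is (\ref{eq:gen2}).
\end{proof}

By the example of Section \ref{sec:counter}, the factor $2-p$ in (\ref{eq:gen2}) cannot be replaced by a function of $p$ which tends to zero as $p\to0$. We do not claim that $2-p$ is the smallest possible factor.

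\end{document}
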